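# A short proof of the query bound for ellipsoidal approximation in voltage regulation problems

Claude

*Autonomous unpublished manuscript*

***Abstract*** — Li, Jin, Xiong, Wang, Sangiovanni-Vincentelli and Zhang state that bisection along random rays determines the parameters of an ellipsoid in $\mathbb R^d$ to accuracy $\tau$ with $O(d^2\log(1/\tau))$ queries. We give a short, self-contained proof for their algorithm and estimator, under their eigenvalue condition. Two scalar estimates bound the error by a constant times $\tau$. A union bound over the vertices of a polytope reduces it to $\tau$ with high probability. An example shows that this last conclusion cannot hold with certainty.

## I. INTRODUCTION

Voltage regulation under uncertain generation leads to a chance constraint on the reactive power injections. Its feasible region is easy to test pointwise and hard to describe. Li et al. [1] locate points near the boundary by bisection and fit an ellipsoid to them. Their Theorem 1 concerns the case where the region is itself an ellipsoid and the queries are diverse. It says that $O(d^2\log(1/\tau))$ queries, with bisection tolerance $\tau$, give parameter error at most $\tau$.

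This note contributes the following:

- A *deterministic* error bound $O(\tau)$, read directly from the signs at the ends of each bisection interval.
- The *exact* bound $\tau$ with the stated number of queries and any prescribed failure probability $\delta>0$.
- A *counterexample* to the printed theorem when it is read as a guarantee for every run. The failure probability is therefore a necessary correction to the statement.

Sections II and III recall the problem and the estimator. Section IV describes the queries and states the theorem, and Section V concludes. The proofs and examples are in the Appendix.

### A. Prior results

The only earlier argument for the theorem that we know is the one in [1, Appendix]. We keep its starting point: the classifier is linear in the quadratic features, and it changes sign on each final bisection interval.

That argument goes on to invert a perturbed linear system and to estimate an orthogonal projection. It relies on [1, Lemma 1], which claims $\|P\boldsymbol x\|_2\le\sqrt D\,\|\boldsymbol x\|_\infty$ for every orthogonal projection $P$ of rank $D$. This is false. Projecting $\mathbf 1\in\mathbb R^N$ onto its own span gives $\sqrt N$ on the left and $1$ on the right. Without the lemma the argument gives only error $O(\tau)$. It also applies the eigenvalue condition to boundary points, although the condition is assumed for the queried points.

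Our Steps 1 and 2 give the $O(\tau)$ bound from the stated condition, with no pseudo-inverse, projection or auxiliary lemma. Step 3 supplies the part that had no valid proof.

The ideas in Step 3 come from elsewhere. The error polytope under uniform noise is the central object of consistent reconstruction, studied by Powell and Whitehouse [2] and, for dithered quantization, by Jacques [3]; see also [4]. The near-uniformity of fine rounding errors is classical [5]. The union bound over small sets of constraints is the sample compression argument of Littlestone and Warmuth (see [6]), also used in scenario optimization [7]. No theorem from these papers is needed below.

## II. PROBLEM SET-UP

Let $\boldsymbol q\in\mathbb R^d$ be the vector of reactive power injections, and let $g(\boldsymbol q)$ be the probability that all voltages stay within their limits. The feasible region is $E=\{\boldsymbol q: g(\boldsymbol q)\ge\alpha\}$. A query at $\boldsymbol q$ returns the label $y=-1$ if $\boldsymbol q\in E$, and $y=1$ otherwise. The network model plays no further role.

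## III. THE LEARNING PROBLEM

For a symmetric matrix $\mathbf M$, write $\boldsymbol w=[\boldsymbol h;\operatorname{vec}(\mathbf M)]$. These vectors form a Euclidean space $W$ of dimension $D=d(d+3)/2$. Put
$$\boldsymbol z(\boldsymbol q)=[\boldsymbol q;\operatorname{vec}(\boldsymbol q\boldsymbol q^\top)]\in W,\qquad f_{\boldsymbol w}(\boldsymbol q)=\boldsymbol q^\top\mathbf M\boldsymbol q+\boldsymbol h^\top\boldsymbol q+1=\boldsymbol w^\top\boldsymbol z(\boldsymbol q)+1.$$
Given labelled queries $(\boldsymbol q_n,y_n)$ and weights $\nu_n>0$, the estimator $\hat{\boldsymbol w}$ of [1] is any solution of
$$\min_{\mathbf M\succeq0,\ \boldsymbol h}\ \sum_{n=1}^N\nu_n\max\{0,-y_nf_{\boldsymbol w}(\boldsymbol q_n)\}.\tag{1}$$

## IV. QUERYING PROCEDURE

From now on $E$ is an ellipsoid and the starting point $\boldsymbol q_0$ lies in its interior.

### A. Binary search

Algorithm 1 of [1] repeats the following round, checking its query budget between rounds.

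1. Choose a unit vector $\boldsymbol e_i$ and a length $\lambda_i$ with $\boldsymbol q_0+\lambda_i\boldsymbol e_i\notin E$, and query this point.
2. Bisect the segment from $\boldsymbol q_0$ to this point. Query each midpoint and keep the half that has one feasible and one infeasible end. Stop when the segment is shorter than $\tau$.

Let $\Lambda$ be a fixed upper bound on the lengths. Round $i$ uses $k_i+1$ queries, where $k_i=\lfloor\log_2(\lambda_i/\tau)\rfloor+1$. Its ray meets $\partial E$ at a point $\boldsymbol p_i=\boldsymbol q_0+t_i\lambda_i\boldsymbol e_i$, with $0<t_i<1$. The final segment has ends $\boldsymbol a_i\in E$ and $\boldsymbol b_i\notin E$, and
$$\boldsymbol p_i=\boldsymbol a_i+\theta_i(\boldsymbol b_i-\boldsymbol a_i),\qquad\theta_i=2^{k_i}t_i\bmod 1.\tag{2}$$
For small $\tau$ we have $\boldsymbol a_i\ne\boldsymbol q_0$, so both ends have been queried.

### B. Random directions and lengths

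The law of the directions and the choice of lengths are left open in [1]. We call the sampling *random* if the pairs $(\boldsymbol e_i,\lambda_i)$ are i.i.d., their law does not depend on $\tau$, and $t_i$ has a density. This covers two natural implementations.

- **Random length.** Draw $\lambda_i$ from a density, independently of $\boldsymbol e_i$. This works for every dimension, every ellipsoid and every law of the directions.
- **Fixed length.** Fix $\lambda_i=\Lambda$ and draw $\boldsymbol e_i$ uniformly. This works for $d\ge2$, unless $E$ is a ball centered at $\boldsymbol q_0$. Indeed, $t_i$ is then a nonconstant analytic function on a connected sphere. Its gradient is nonzero almost everywhere, so it has a density.

Appendix C shows that the error bound $\tau$ can fail in the two cases excluded for a fixed length.

### C. Main result

**Assumption 1**: $E=\{\boldsymbol q:f^*(\boldsymbol q)\le0\}$, where $f^*=f_{\boldsymbol w^*}$ and $\mathbf M^*\succ0$.

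**Notation 1**: After $m$ rounds there are $N$ queries, and $\mathbf Z$ is the matrix with rows $\boldsymbol z(\boldsymbol q_n)^\top$. For a constant $\kappa>0$, the eigenvalue condition is
$$\|\mathbf Z\boldsymbol u\|_2^2/N\ge\kappa\quad\text{for every unit vector }\boldsymbol u\in W.\tag{3}$$
This is implied by the condition $\lambda_{\min}(\mathbf Z^\top\mathbf Z)/N\ge\kappa$ of [1]. We restrict to $W$ because $\mathbf Z$ has repeated columns when $d\ge2$.

**Notation 2**: $L=\max_{\partial E}\|\nabla f^*\|_2$ and $\gamma=\min\{1,\kappa/L^2\}$.

**Theorem 1.** *Under Assumption 1, the following hold for all $\tau$ below a positive threshold that does not depend on $N$.*

*(a) For any directions and lengths, (3) implies that every solution of (1) satisfies $\|\hat{\boldsymbol w}-\boldsymbol w^*\|_2\le2\tau/\sqrt\gamma$.*

*(b) Let the sampling be random, let $0<\delta<1$, and put*
$$m_0=\frac2\gamma\Big((D+1)\ln\frac{74}{\gamma}+\ln\frac1\delta\Big),\qquad N_0=m_0\Big(\log_2\frac\Lambda\tau+2\Big)=O\Big(d^2\log\frac1\tau\Big).$$
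*With probability at least $1-\delta$, whenever $N>N_0$ and (3) holds, every solution of (1) satisfies*
$$\big\|[\hat{\boldsymbol h};\operatorname{vec}(\hat{\mathbf M})]-[\boldsymbol h^*;\operatorname{vec}(\mathbf M^*)]\big\|_2\le\tau.$$

The proof is in Appendix A. Part (b) is the theorem of [1], with the same $\tau$ serving as tolerance and as accuracy. Part (a) gives a version with no probability. Bisecting to tolerance $\sqrt\gamma\,\tau/2$ ensures error at most $\tau$ whenever (3) holds, and costs $O(\log(2/\gamma))$ more queries per round.

The constant in $N_0$ depends only on $\gamma$ and $\delta$. If $\ell$ is the shortest semi-axis of $E$, then
$$L=2\lambda_{\max}(\mathbf M^*)\,\ell\le2\|\boldsymbol w^*\|_2\max_{\boldsymbol q\in E}\|\boldsymbol q\|_\infty.$$
So, as in [1], the constant is controlled by the parameter norm, a bound on the coordinates, and the eigenvalue bound.

## V. CONCLUSION

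Each round confines one linear function of the parameter error to an interval of length $O(\tau)$. The eigenvalue condition turns this into an $O(\tau)$ bound on the error. Further rounds improve the constant because the intervals are randomly shifted, and $O(d^2)$ rounds bring the error down to $\tau$.

## REFERENCES

[1] P. Li, B. Jin, R. Xiong, D. Wang, A. Sangiovanni-Vincentelli, and B. Zhang, "A tractable ellipsoidal approximation for voltage regulation problems," arXiv:1903.03763, 2019.

[2] A. M. Powell and J. T. Whitehouse, "Error bounds for consistent reconstruction: random polytopes and coverage processes," arXiv:1405.7094, 2014.

[3] L. Jacques, "Error decay of (almost) consistent signal estimations from quantized Gaussian random projections," arXiv:1406.0022, 2014.

[4] Y. Yi and M. Neykov, "Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise," arXiv:2108.07630, 2021.

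[5] D. Jimenez, L. Wang, and Y. Wang, "White noise hypothesis for uniform quantization errors," *SIAM Journal on Mathematical Analysis*, vol. 38, no. 6, pp. 2042–2056, 2007.

[6] S. Floyd and M. Warmuth, "Sample compression, learnability, and the Vapnik–Chervonenkis dimension," *Machine Learning*, vol. 21, pp. 269–304, 1995.

[7] G. C. Calafiore and M. C. Campi, "The scenario approach to robust control design," *IEEE Transactions on Automatic Control*, vol. 51, no. 5, pp. 742–753, 2006.

## APPENDIX

### A. Proof for Theorem 1

All $O(\cdot)$ and $o(1)$ terms refer to $\tau\to0$ and are uniform in $m$, in the rays and in the unit vector $\boldsymbol u$ below. They affect only the threshold on $\tau$. For a unit vector $\boldsymbol u\in W$, put $s_i=\boldsymbol u^\top\boldsymbol z(\boldsymbol p_i)/L$.

**Step 1: the $s_i$ are large on average.** The successive queries of round $i$ lie within $\Lambda,\Lambda/2,\Lambda/4,\dots$ of $\boldsymbol p_i$, and $(\boldsymbol u^\top\boldsymbol z(\cdot))^2$ is Lipschitz on bounded sets. So the round contributes $(k_i+1)L^2s_i^2+O(1)$ to $\|\mathbf Z\boldsymbol u\|_2^2$. Since $\operatorname{dist}(\boldsymbol q_0,\partial E)<\lambda_i\le\Lambda$, every $k_i$ equals $\log_2(1/\tau)+O(1)$. Hence
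$$\frac{\|\mathbf Z\boldsymbol u\|_2^2}{N}=\frac{L^2}{m}\sum_{i=1}^m s_i^2+o(1),\tag{4}$$
and (3) implies
$$\frac1m\sum_{i=1}^m s_i^2\ge\gamma-o(1).\tag{5}$$

**Step 2: each $s_i$ lies in a short interval.** Suppose that (3) holds and that some solution has error $r>\tau$. Write $\hat{\boldsymbol w}=\boldsymbol w^*+r\boldsymbol u$. Since $\boldsymbol w^*$ has zero loss in (1), so does $\hat{\boldsymbol w}$. Thus
$$f^*(\boldsymbol a_i)+r\,\boldsymbol u^\top\boldsymbol z(\boldsymbol a_i)\ \le\ 0\ \le\ f^*(\boldsymbol b_i)+r\,\boldsymbol u^\top\boldsymbol z(\boldsymbol b_i).$$
By (2), $\boldsymbol a_i$ and $\boldsymbol b_i$ lie within $\theta_i\tau$ and $(1-\theta_i)\tau$ of $\boldsymbol p_i$, where $f^*=0$ and $\|\nabla f^*\|_2\le L$. Expanding at $\boldsymbol p_i$ and dividing by $rL$ gives
$$-\frac\tau r(1-\theta_i)-O(\tau)\ \le\ s_i\ \le\ \frac\tau r\,\theta_i+O(\tau).\tag{6}$$
So $|s_i|\le\tau/r+o(1)$, and (5) forces $\tau/r\ge\sqrt\gamma/2$. Errors $r\le\tau$ satisfy (a) already, so (a) is proved.

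**Step 3: random intervals rarely allow both.** Keep the supposition of Step 2. Since $\tau/r<1$, (6) gives $-o(1)\le\theta_i-s_i\le1+o(1)$ and $|s_i|\le1+o(1)$. With (5), the latter gives $\sum_i|s_i|\ge(\gamma-o(1))m$.

Let $\varepsilon=\gamma/10$. Independently of $\tau$, partition $\partial E$ into finitely many Borel cells on which $\boldsymbol z$ varies by at most $L\varepsilon/2$, and fix a point in each cell. Let $\bar{\boldsymbol p}_i$ be the chosen point in the cell of $\boldsymbol p_i$. The numbers $x_i=\boldsymbol u^\top\boldsymbol z(\bar{\boldsymbol p}_i)/L$ are within $\varepsilon/2$ of $s_i$. For small $\tau$, therefore,
$$-\varepsilon\le\theta_i-x_i\le1+\varepsilon\quad(1\le i\le m),\qquad\|\boldsymbol x\|_1\ge9\varepsilon m.\tag{7}$$
The vector $\boldsymbol x$ lies in the subspace $V=\{(\boldsymbol v^\top\boldsymbol z(\bar{\boldsymbol p}_i))_{i\le m}:\boldsymbol v\in W\}$, which has dimension at most $D$.

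It remains to bound the probability that some $\boldsymbol x\in V$ satisfies (7). Fix $m$ and condition only on the cells of $\boldsymbol p_1,\dots,\boldsymbol p_m$. Then $V$ is fixed and the $\theta_i$ are independent. Each pair $(t_i,\lambda_i)$ has one of finitely many fixed laws, under which $t_i$ has a density.

Each $\theta_i$ is within $o(1)$ of uniform in total variation. For a fixed length, the density of $t_i$ is within $o(1)$ in $L^1$ of its average over dyadic intervals of length $2^{-k_i}$, and the averaged density makes $\theta_i$ exactly uniform. For a random length, cut the range of $\lambda_i$ into finitely many intervals, each a single point or of probability at most $\eta$. Since $k_i$ is monotone in $\lambda_i$ and takes $O(1)$ values, the intervals on which it is not constant have total probability $O(\eta)$. Apply the fixed-length argument conditionally on each of the others, and let $\eta\to0$.

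Lemma 1 below now bounds the probability by $(74/\gamma)^De^{-\gamma m/2}$, because $10e^2<74$. Finally, $N>N_0$ implies $m>m_0$, and
$$\sum_{m>m_0}\Big(\frac{74}\gamma\Big)^De^{-\gamma m/2}\le\Big(\frac{74}\gamma\Big)^D\,\frac3\gamma\,e^{-\gamma m_0/2}\le\delta.$$
This proves (b). ∎

### B. Lemma 1 and its proof

**Lemma 1.** *Let $V\subseteq\mathbb R^m$ be a subspace of dimension at most $D$, and let $0<\varepsilon\le1$. Let $\theta_1,\dots,\theta_m\in[0,1]$ be independent, with $\Pr\{\theta_i\in I\}\le|I|+\varepsilon$ for every interval $I$. Then some $\boldsymbol x\in V$ satisfies (7) with probability at most $(e^2/\varepsilon)^De^{-5\varepsilon m}$.*

*Proof.* We may assume $\dim V=D$. The $2m$ linear inequalities in (7) define a polytope in $V$, on which $\|\boldsymbol x\|_\infty\le1+\varepsilon$. The convex function $\|\boldsymbol x\|_1$ attains its maximum at a vertex. A vertex is determined by turning $D$ of the inequalities into equalities, and the number of choices is at most
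$$\binom{2m}{D}\le\varepsilon^{-D}(1+\varepsilon)^{2m}\le\varepsilon^{-D}e^{2\varepsilon m}.$$

Fix a choice that determines a point $\boldsymbol x\in V$, and let $S$ be the set of its $D$ indices. Condition on $(\theta_i)_{i\in S}$, which fixes $\boldsymbol x$. Only the case $\|\boldsymbol x\|_\infty\le1+\varepsilon$ and $\|\boldsymbol x\|_1\ge9\varepsilon m$ matters. For $i\notin S$, (7) confines $\theta_i$ to a subinterval of $[0,1]$ of length at most $1+\varepsilon-|x_i|$. So (7) has conditional probability at most
$$\prod_{i\notin S}(1+2\varepsilon-|x_i|)\le\exp\big(2\varepsilon m-\|\boldsymbol x\|_1+2D\big)\le e^{2D-7\varepsilon m}.$$
Multiply by the number of choices. ∎

### C. Synthetic examples

These examples concern the statement of the theorem and are not used in its proof.

**The eigenvalue condition can be met.** Take any ellipsoid and uniform directions. The matrix $\mathbf G=\mathbb E[\boldsymbol z(\boldsymbol p_1)\boldsymbol z(\boldsymbol p_1)^\top]$ is positive definite on $W$. Indeed, a quadratic $\boldsymbol v^\top\boldsymbol z(\cdot)$ that vanishes on $\partial E$ is a multiple of $f^*$, and evaluating at the origin shows that the multiple is zero. Let $\kappa$ be half the least eigenvalue of $\mathbf G$ on $W$. By (4) and the law of large numbers, for small $\tau$ condition (3) holds with probability tending to one as $m\to\infty$.

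**A fixed length can fail for a centered ball.** In any dimension $d\ge1$, let $E$ be the ball of radius $R=1/20$ centered at $\boldsymbol q_0$, where $\|\boldsymbol q_0\|_2=2R$. Then
$$f^*(\boldsymbol q)=\frac{\|\boldsymbol q-\boldsymbol q_0\|_2^2-R^2}{3R^2}.$$
Take uniform directions, $\lambda_i=3R$ and $\tau<R$. Then $t_i=1/3$, so $\theta_i\in\{1/3,2/3\}$ in every round. The final segment has length at least $\tau/2$, so every query is at distance at least $\tau/6$ from $\partial E$. Consequently
$$|f^*(\boldsymbol q_n)|\ge\frac{\tau}{18R}>\tau,\qquad\|\boldsymbol q_n\|_2\le5R=\frac14.$$
Adding any vector of length $4\tau$ to $\boldsymbol h^*$ therefore changes no sign. Problem (1) has a solution with error $4\tau$ however many rounds are run, including on the runs where (3) holds.

**The failure probability cannot be zero.** For the same ball, draw $\lambda_i$ uniformly from $[2R,3R]$, independently of the directions. The sampling is now random. The preceding computation applies whenever all $\theta_i$ lie in $[1/3,2/3]$. For every $m$ and all small $\tau$, this event has positive probability and is independent of the directions. For large $m$, then, (3) and a solution with error $4\tau$ occur together with positive probability.
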